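# Batched Stochastic Bandit for Nondegenerate Functions without a Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits on a convex body $\mathcal X\subset\mathbb R^d$ whose loss satisfies
$$\phi(x)^q\le f(x)-f(x^*)\le\kappa\,\phi(x)^q,\qquad x\in\mathcal X,$$
for an *unknown* convex, or only star-convex, function $\phi\ge0$ vanishing at $x^*$. When $\phi$ is a known distance to $x^*$, these are the nondegenerate functions of Liu, Shu and Wang. We show that $\sqrt T$ regret needs no metric, however large the distortion $\kappa$ is, and we determine the price of distortion. With $\rho=\kappa^{1/q}$, and up to factors polynomial in $d$, $\rho$ and $\log T$: 1. For convex $\phi$, the minimax regret is $\rho^{d/2}\sqrt T$; 2. For arbitrary measurable star-convex $\phi$, it lies between $\rho^{d/2}\sqrt T$ and $\rho^{2d}\sqrt T$. In both classes, regret polynomial in $d$ is possible exactly when $\kappa=1+O(\log d/d)$. The upper bounds use $\mathrm{poly}(d,\log T)$ batches.

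## 1 Introduction

Two different assumptions are known to give $\sqrt T$ regret on a continuum of arms. The first is convexity. It requires no knowledge of the shape of the loss, but it constrains the function values exactly. The second is the nondegeneracy condition studied by Liu, Shu and Wang [1]:
$$\lambda\,\mathcal D(x,x^*)^q\le f(x)-f(x^*)\le L\,\mathcal D(x,x^*)^q. \tag{1}$$
It lets the values fluctuate by a constant factor, even discontinuously, but it prescribes the shape of the loss through a metric $\mathcal D$ given to the learner. This paper treats losses of unknown shape whose values also fluctuate by a constant factor.

### 1.1 Radially Nondegenerate Functions

Let $f:\mathcal X\to[0,1]$ be a Borel function with a minimizer $x^*$, and write $f^*=f(x^*)$ and $\Delta=f-f^*$. We call $f$ *radially nondegenerate*, with parameters $\kappa\ge1$ and $q>0$, if
$$\Delta\big(x^*+t(x-x^*)\big)\le\kappa\,t^q\,\Delta(x),\qquad x\in\mathcal X,\ t\in[0,1]. \tag{2}$$
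This condition is one-sided and affine invariant. By Proposition 1, it is equivalent to
$$\phi^q\le\Delta\le\kappa\,\phi^q \tag{3}$$
for some star-convex $\phi$, which we call a *profile* of $f$.

We write $\mathcal F_\infty(\kappa,q)$ for the whole class. The subclass $\mathcal F_m(\kappa,q)$ consists of functions with a profile whose epigraph meets every line in at most $m$ intervals. Thus $\mathcal F_1$ is the class with convex profiles. The number $m$ restricts only $\phi$, and $f$ may oscillate arbitrarily between the bounds in (3). Here are four examples.

- **Nondegenerate functions in an unknown norm.** If (1) holds for any norm, then $f\in\mathcal F_1(L/\lambda,q)$.
- **Distorted convex functions.** If $\Delta$ is a convex function times an arbitrary Borel factor with values in $[1,\kappa]$, then $f\in\mathcal F_1(\kappa,1)$. The convex function could be $x_1^2+x_2^4$ in unknown coordinates, which satisfies (1) for no norm.
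- **Degenerate leading forms.** Suppose $P(x-x^*)\le\Delta(x)\le\kappa P(x-x^*)$ for an unknown nonnegative homogeneous polynomial $P$ of degree $q$. Then $f\in\mathcal F_q(\kappa,q)$, even if $P$ is nonconvex and has nontrivial zeros.
- **Gaps that eventually halve.** Suppose that moving toward $x^*$ never multiplies the gap by more than $B$, and that contracting by a fixed ratio $t_0<1$ at least halves it. Iterating gives (2) with $\kappa=2B$ and $q=1/\log_2(1/t_0)$.

### 1.2 The Batched Bandit Setting

At step $t\le T$ the learner plays $x_t\in\mathcal X$, which produces a sample $f(x_t)+\xi_t$. The noise variables are i.i.d., mean-zero and 1-sub-Gaussian. Samples are revealed only at the ends of batches, whose lengths the learner chooses adaptively. The regret of a policy $\pi$ is
$$R^\pi(T)=\sum_{t\le T}\Delta(x_t).$$
The learner knows $\mathcal X,T,\kappa,q,m$. It does not know $\phi$, $x^*$ or $f^*$.

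### 1.3 Our Results

Throughout, $\rho=\kappa^{1/q}$. Our upper bound is attained by an algorithm that we call Radial Search (RS).

**Theorem 1.** *Let $\mathcal X\subset\mathbb R^d$ be a convex body, $T\ge2$, $m\in\mathbb N_+\cup\{\infty\}$ and $f\in\mathcal F_m(\kappa,q)$. With probability at least $1-1/T$,*
$$R^{RS}(T)\le C_q\,d^{9}\,\min\big\{\sqrt m\,\rho^{d/2+1},\ \rho^{2d+2}\big\}\,\sqrt T\,\log^5T,$$
*where $C_q$ depends only on $q$. The algorithm uses at most $C_qd^9\log^7T$ batches.*

The factor $\rho^{d/2}$ is necessary, even for convex profiles and with no limit on the number of batches.

**Theorem 2.** *Let $\mathcal X$ be a Euclidean ball in $\mathbb R^d$ with $d\ge2$, and let the noise be standard Gaussian. Assume $\rho^{d-1}\ge4$ and $T\ge4^q\rho^{d-1}$. For every policy $\pi$ there is $f\in\mathcal F_1(\kappa,q)$ with*
$$\mathbb E[R^\pi(T)]\ge\tfrac1{12}\,d^{-3q/2}\,\rho^{(d-1)/2}\sqrt T.$$

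The two theorems identify the base of the exponential and the point at which the curse of dimensionality begins.

**Corollary 1.** *Fix $q$ and $m$, and let $\mathfrak R$ be the minimax expected regret over $\mathcal F_m(\kappa,q)$ on the Euclidean ball.*

1. *Let $m<\infty$ and fix $\kappa>1$. If $d\to\infty$ with $T\ge4^q\rho^d$ and $\log\log T=o(d)$, then*
$$\mathfrak R=\kappa^{(1+o(1))\,d/(2q)}\sqrt T.$$
2. *Let $m\le\infty$ and let $\kappa=\kappa_d$ depend on $d$. A bound $\mathfrak R\le\mathrm{poly}(d,\log T)\sqrt T$ holds if and only if $\kappa_d=1+O(\log d/d)$.*

The same proofs apply to optimization without noise.

**Corollary 2.** *Fix $q$. With exact function values, an $\epsilon$-optimal point of any $f\in\mathcal F_1(\kappa,q)$ can be found with probability $2/3$ using $\rho^{d+2}\,\mathrm{poly}(d,\log(\rho/\epsilon))$ evaluations. On the ball, for $d\ge2$ and $\epsilon<(2\sqrt d)^{-q}$, at least $\rho^{d-1}/3-1$ evaluations are necessary.*

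**Remark 1 (Limitations).** For $m=\infty$, we determine the exponent of $\rho$ only up to a factor of four. RS calls a strategy obtained from a finite minimax problem, and we make no claim about its running time. The polynomial factors are not optimized. The algorithm of [1] uses fewer batches, $O(\log\log T)$, and also applies to metric spaces with no linear structure.

### 1.4 Implications of Our Results

**(I) Nondegenerate bandits.** The bounds in [1] are $\widetilde O(A_+^d\sqrt T)$ and $\Omega(A_-^d\sqrt T)$, where the proof of the upper bound yields a base $A_+\ge6+4\rho$. On convex bodies in normed spaces, Theorem 1 replaces $A_+$ by $\sqrt\rho$ without being told the norm. For $q=2$ and $L=2\lambda$, the base falls from $16$ to $2^{1/4}$.

**(II) Misspecified convex bandits.** Suppose that $|f-f_0|\le\beta\Delta$ for some convex $f_0$ and some $\beta<1$. This is the convex analogue of gap-adjusted misspecification [2]. Then (3) holds with $q=1$, $\phi=(f_0-f^*)/(1+\beta)$ and $\kappa=\frac{1+\beta}{1-\beta}$. So $\widetilde O(\sqrt T)$ regret survives at every level $\beta<1$, and it stays polynomial in $d$ exactly when $\beta=O(\log d/d)$.

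### 1.5 Challenges and Our Approach

The algorithm of [1] discards points far from the empirically best one, a rule that requires the metric. Algorithms for convex bandits rely on small relative differences between function values, which a constant distortion can erase. Under (2), an improvement is guaranteed only after contracting toward the unknown $x^*$ by a factor larger than $\rho$.

We lift the problem to $\mathbb R^{d+1}$ by the perspective map. Contraction toward $x^*$ becomes translation along $\theta=(1,x^*)$, and distortion becomes dilation by $\rho$. Given a prior on instances, we take a level set $A$ of a Gaussian-blurred reference function. Rays from $A$ in direction $\theta$ must cross a band of volume about $\rho^{d+1}|A|$. At most crossings, the true instance differs observably from the prior prediction. Averaging over the band then gives a query that is informative with probability about $\rho^{-d-1}$.

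The difficulty is that many points of $A$ may share one crossing, so that the crossings have little volume. We overcome this by choosing the covariance of the blur through an extremal principle. If too many points shared a crossing, we could blur further in that direction and increase a potential that was already nearly maximal.

### 1.6 Related Works

The closest work is [1]. Earlier $\sqrt T$ bounds under growth conditions in a known metric appear in [3, 4, 5]. The algorithms of [6, 7] adapt to unknown smoothness, but their guarantees require the loss to fit a prescribed family of partitions. Cabello and Giannopoulos [8] study a noiseless search problem with multiplicative estimates of the Euclidean distance.

For convex bandits, $\mathrm{poly}(d)\sqrt T$ regret goes back to [9]; see [10] for a survey and [11, 12] for recent upper and lower bounds. Those upper bounds have much smaller polynomial factors than ours, but they assume exact convexity. For linear bandits, [2] handles gap-proportional misspecification of level $O(1/\sqrt d)$. Optimization with erroneous convex oracles is studied in [13, 14, 15], with a focus on the error level that polynomially many queries can tolerate. Lee and Valiant [16] minimize exactly star-convex functions in polynomial time. To our knowledge, no earlier work gives $\widetilde O(\sqrt T)$ regret for $\mathcal F_1(\kappa,q)$ with arbitrary $\kappa$ and $d$.

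Several ingredients come from this literature. Passing to a Bayesian problem and charging progress to the entropy of the minimizer follows [17, 18, 19]. Our Lemma 2 plays the role of the exploration theorem of Bubeck and Eldan [19], which detects a relative discrepancy of order $d^{-7.5}$, up to a logarithm, between two convex functions. Comparing level sets along rays through the minimizer appears in Lattimore [20]. Gaussian blurring of discontinuous star-convex functions is used in [16]. Our lower bound hides the minimizer in a random cone, in the spirit of [14, 15].

**Paper Organization.** Section 2 gives definitions and the lifting. Section 3 presents and analyzes RS. Section 4 proves the lower bound and the corollaries.

## 2 Preliminaries

**Definition 1 (Profile).** A profile centered at $x^*$ is a Lebesgue measurable function $\phi:\mathcal X\to[0,\infty)$ such that $\phi(x^*+t(x-x^*))\le t\phi(x)$ for all $x\in\mathcal X$ and $t\in[0,1]$.

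**Proposition 1.** *Condition (2) holds if and only if (3) holds for some profile centered at $x^*$.*

*Proof.* Under (3), $\Delta(x^*+t(x-x^*))\le\kappa t^q\phi(x)^q\le\kappa t^q\Delta(x)$. Conversely, under (2) put
$$\phi(x)=\inf\big\{t\,\Delta(y)^{1/q}:\ y\in\mathcal X,\ t\in[0,1],\ x=x^*+t(y-x^*)\big\}.$$
Taking $t=1$ gives $\phi^q\le\Delta$, and (2) gives $\Delta\le\kappa\phi^q$. Composing contractions gives the profile inequality. The strict sublevel sets of $\phi$ are projections of Borel sets, so $\phi$ is Lebesgue measurable. ∎

We use the following conventions.

- $\|\cdot\|$ is the Euclidean norm, $\mathbb B(w,a)$ is a closed ball, and $|A|$ is Lebesgue measure. The letter $C$ denotes absolute constants.
- The classes are affine invariant. In the upper bound we may therefore assume $\mathbb B(0,1/d)\subseteq\mathcal X\subseteq\mathbb B(0,1)$, by John's theorem.
- We put $n=d+1$ and write points of $\mathbb R^n$ as $w=(s,z)$ with $s\in\mathbb R$.
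- We use the standard bound $D_{TV}(\mathcal N(w,\Sigma),\mathcal N(w+v,\Sigma))\le\|\Sigma^{-1/2}v\|$.

For $f\in\mathcal F_m(\kappa,q)$ with profile $\phi$, define
$$\theta=(1,x^*),\qquad D=\{(s,sx):\ s>0,\ x\in\mathcal X,\ s\phi(x)\le1\}. \tag{4}$$

**Proposition 2.** *The pair $(\theta,D)$ has the following properties.*

- **(D1)** *$D+t\theta\subseteq D$ for $t\ge0$, and $tD\subseteq D$ for $t\in(0,1]$.*
- **(D2)** *$\mathbb B\big((\tfrac12,0),\tfrac1{4n}\big)\subseteq D\subseteq\{(s,z):\|z\|\le s\}$.*
- **(D3)** *If $m<\infty$, then $D$ meets every line in at most $m$ intervals.*

*Proof.* We have $(s,sx)+t\theta=(s+t)(1,x')$ with $x'=x^*+\frac s{s+t}(x-x^*)$, and $(s+t)\phi(x')\le s\phi(x)$. This proves the first part of (D1), and the second is immediate. Since $\phi\le1$, the set $D$ contains $\{0<s\le1,\ \|z\|\le s/d\}$. Together with $\mathcal X\subseteq\mathbb B(0,1)$, this gives (D2). Finally, $D$ is the image of $\{(x,h):h\ge\phi(x),\,h>0\}$ under $(x,h)\mapsto(1/h,x/h)$. This bijection between open half-spaces preserves line segments, which gives (D3). ∎

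## 3 The Radial Search Algorithm

A point of $D$ with large first coordinate corresponds to a nearly optimal arm. We first isolate the task of finding such a point from unreliable membership answers.

**Definition 2 (Search game).** Fix $r,b\ge1$ and $m$. An *instance* consists of a vector $\theta=(1,x^*)$ with $\|x^*\|\le1$, a measurable set $D$ satisfying (D1)–(D3), and a measurable function $o$ with
$$\mathbb 1\{rw\in D\}\le o(w)\le\mathbb 1\{w\in D\}. \tag{5}$$
A *query* is a Gaussian measure $\gamma$ on $\mathbb R^n$. A point $w=(s,z)\sim\gamma$ is drawn, and the answer is "yes" with probability $o(w)$, independently for different queries. A "yes" with $s\ge b$ is a *hit*. Queries are submitted in rounds. After each round, the player sees the answers and which of them are hits.

Set
$$\Lambda=\log(256n^2rb),\qquad\eta=\frac1{16n\Lambda},\qquad N=\Big\lceil10^8n^3\eta^{-3}\min\{m\,r^{n+1},\,r^{4n}\}\Big\rceil.$$

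**Proposition 3.** *There is a randomized strategy that uses $M\le Cn^9\Lambda^5$ rounds of at most $N$ queries each and, on every instance, obtains a hit with probability at least $1/2$.*

RS runs this strategy and answers its queries by playing arms. It uses the parameters
$$r=\rho e^{1/n},\qquad\omega=\tfrac12(1-e^{-q/n}).$$
Let $\bar M,\bar N$ be the bounds of Proposition 3 at $b=T^{1/q}$. With $C_1\ge2$ the absolute constant of Lemma 4 below, put
$$K=(\lceil2/\omega\rceil+1)\,\lceil3\log_2T\rceil\,\bar M\bar N,\qquad H=C_1K\omega^{-2}\log T.$$

> **Procedure Test$(x,c,a)$.** In stage $i=1,2,\dots$, play $x$ for $\lceil10\cdot4^i\log T\rceil$ steps, and let $\hat f_i$ be the mean of these samples. If $\hat f_i+2^{-i}\le c+a$, return "yes". Otherwise, if $\hat f_i-2^{-i}>c+(1-\omega)a$, return "no". Otherwise go to the next stage.

> **Algorithm 1: Radial Search (RS).**
>
> 1. **Initialization.** Set $F=1$ and pick any $\hat x\in\mathcal X$. If $H\ge T$, go to step 3.
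> 2. **Epochs.** For $\epsilon=\frac12,\frac14,\dots$, ending with the first $\epsilon\le\sqrt{H/T}$:
>    - Put $b=\epsilon^{-1/q}$. For each guess $c\in\{F-i\omega\epsilon:0\le i\le\lceil2/\omega\rceil\}$, start $\lceil3\log_2T\rceil$ independent copies of the strategy of Proposition 3. Run all copies in parallel.
>    - If a query draws $w=(s,sx)$ with $s>0$ and $x\in\mathcal X$, answer it by Test$(x,c,\max\{s^{-q},\epsilon\})$. For any other $w$, answer "no".
>    - A copy *succeeds*, and stops, when it receives "yes" with $s\ge b$. If any copy succeeds, take one with the smallest $c$, let $\hat x$ be its accepted arm, and set $F=c+\epsilon$.
> 3. **Cleanup.** Play $\hat x$ for the remaining steps.

### 3.1 Analysis of the Search Game

Put $k=\lceil30n/\eta\rceil$, $\sigma=e^{-4n^2\Lambda}$ and $\zeta=\eta\sigma/(4rb)$. Note that $\eta<1/200$. Fix a $\zeta$-net $\{\theta_j\}_{j\in\mathcal J}$ of $\{1\}\times\mathbb B(0,1)$ with
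$$\log\#\mathcal J\le d\log(3/\zeta)\le Cn^3\Lambda.$$
The *label* $J$ of an instance is the index of a net point nearest to $\theta$. Let $\mathcal G$ be the family of Gaussians $\mathcal N(w,\Sigma)$ with
$$\|w\|\le2b,\qquad(\sigma/r)^2I\preceq\Sigma\preceq(4b)^2I.$$

Fix a finitely supported prior on instances. For a nondegenerate Gaussian $\gamma$ and a label $j$ of positive probability, define
$$O_j(\gamma)=\mathbb E\Big[\int o\,d\gamma\ \Big|\ J=j\Big],\qquad W_j(\gamma)=\mathbb E\Big[\int_{s\ge b}o\,d\gamma\ \Big|\ J=j\Big],$$
$$V_j(\gamma)=\mathbb E\big[\gamma(D\cap\{s<b\})\ \big|\ J=j\big].$$
Thus $O_j$ and $W_j$ are the conditional probabilities of a "yes" and of a hit. Their prior means are $\bar O$ and $\bar W$. Our reference function is
$$U(\gamma)=\mathbb E\min_{i\le k}V_{J_i}(\gamma),$$
where $J_1,\dots,J_k$ are independent copies of $J$. We write $U(w,\Sigma)$ for $U(\mathcal N(w,\Sigma))$, and likewise for $V_j$. Below, $\xi$ is a standard normal variable.

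**Lemma 1.** *The function $U$ has the following properties.*

1. $\mathbb P\big(V_J(\gamma)<U(\gamma)-\eta\big)\le1/(30n)$.
2. $U(\gamma)\ge\bar O(\gamma)-k\big(\mathbb E|O_J(\gamma)-\bar O(\gamma)|+\bar W(\gamma)\big)$.
3. $U(w,\Sigma+vv^\top)\ge\mathbb E\,U(w+\xi v,\Sigma)$ *and* $U(w/r,\Sigma/r^2)\ge U(w,\Sigma)$.
4. *The map $t\mapsto U(w+tv,\Sigma)$ is $\|\Sigma^{-1/2}v\|$-Lipschitz. If $m<\infty$, its total variation is at most $2mk$.*
5. *If $U(w,\Sigma)\ge1/2$, then $\|w\|\le2b$ and $\Sigma\preceq(4b)^2I$.*

*Proof.* 1. By Jensen's inequality, $\mathbb E(U-V_J)_+\le\mathbb E(\min_iV_{J_i}-V_J)_+$. This is at most the probability that $V_J$ is the strict minimum of $k+1$ i.i.d. variables, hence at most $1/k$. Apply Markov's inequality.

2. By (5), $V_j\ge O_j-W_j$. Hence $\min_iV_{J_i}\ge\bar O-\sum_i(|O_{J_i}-\bar O|+W_{J_i})$. Take expectations.

3. We have $V_j(w,\Sigma+vv^\top)=\mathbb E\,V_j(w+\xi v,\Sigma)$, and the minimum is concave. The second inequality holds because $D\cap\{s<b\}$ is closed under division by $r$.

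4. The Lipschitz bound follows from the total variation distance between Gaussians. By (D3), the indicator of $D\cap\{s<b\}$ has variation at most $2m$ along each line. Averaging preserves this bound. The variation of a minimum of $k$ functions is at most the sum of their variations.

5. By (D2), the Gaussian gives mass at least $1/2$ to $\mathbb B(0,2b)$. If $\|w\|>2b$, this ball lies strictly on one side of a hyperplane through $w$, which is impossible. If some direction has standard deviation above $4b$, the mass of the ball is at most $1/\sqrt{2\pi}<1/2$. ∎

The next lemma is the main step of the paper.

**Lemma 2 (Crossing lemma).** *For every finitely supported prior, some $\gamma\in\mathcal G$ satisfies at least one of the following:*

- **(a)** $\mathbb E|O_J(\gamma)-\bar O(\gamma)|+\bar W(\gamma)\ge\eta/k$;
- **(b)** $\mathbb P\big(O_J(\gamma)\ge\bar O(\gamma)+\eta\big)\ge1/N$.

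*Proof.* Suppose both fail throughout $\mathcal G$. By Lemma 1(2), $U>\bar O-\eta$ on $\mathcal G$. Therefore
$$\mathbb P\big(O_J(\gamma)\ge U(\gamma)+2\eta\big)<1/N\qquad\text{for all }\gamma\in\mathcal G. \tag{6}$$
Let $\alpha=1/n$ if $mr^{n+1}\le r^{4n}$, and $\alpha=1$ otherwise.

**Step 1: Choosing the blur.** For $\Sigma\succ0$ and $h\in[\frac12,1]$, define
$$A(\Sigma,h)=\{w:U(w,\Sigma)\ge h\},\qquad\Psi(\Sigma,h)=|A(\Sigma,h)|\,(\det\Sigma)^{\alpha/2}\,e^{h/\eta}.$$
Let $\sigma_{\min}^2$ be the least eigenvalue of $\Sigma$. Lemma 1(5) gives
$$\Psi(\Sigma,h)\le(4b)^{2n}\min\{1,\sigma_{\min}\}^\alpha e^{h/\eta}.$$

For a lower bound on $\sup\Psi$, take $\sigma_0=1/(32n^2)$. A vector drawn from $\mathcal N(0,\sigma_0^2I)$ has norm above $1/(8n)$ with probability at most $64n^3\sigma_0^2\le1/8$. By (D2), $A(\sigma_0^2I,7/8)$ contains a ball of radius $1/(8n)$, and hence a cube of side $\sigma_0$. So $\sup\Psi\ge\sigma_0^{2n}e^{7/(8\eta)}$.

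Now fix $(\Sigma,h)$ with $\Psi(\Sigma,h)\ge e^{-\alpha/100}\sup\Psi$, and put $A=A(\Sigma,h)$. Then $|A|>0$, and the two bounds give
$$\min\{1,\sigma_{\min}\}^\alpha\,e^{(h-7/8)/\eta}\ge e^{-2n\Lambda}=e^{-1/(8\eta)}.$$
It follows that $h\ge3/4$ and $\sigma_{\min}\ge e^{-4n\Lambda/\alpha}\ge\sigma$. Near-maximality also gives, for all $\Sigma'\succ0$ and $h'\in[\frac12,1]$,
$$|A(\Sigma',h')|\le e^{\alpha/100}\Big(\frac{\det\Sigma}{\det\Sigma'}\Big)^{\alpha/2}e^{(h-h')/\eta}\,|A|. \tag{7}$$

**Step 2: The crossings have small volume.** Put $u(w)=U(w,\Sigma)$ and $u_r(w)=U(w/r,\Sigma/r^2)$. Define
$$A_j=\{y\in A:V_j(y,\Sigma)\ge h-\eta\},\qquad B=\{w:h-5\eta\le u_r(w)\le h-4\eta\},$$
$$E_j=B\cap(A_j+\mathbb R_+\theta_j).$$
Thus $E_j$ is the set where rays from $A_j$ in direction $\theta_j$ cross the band $B$. By (7),
$$|B|\le r^n|A(\Sigma/r^2,h-5\eta)|\le e^6r^{n(1+\alpha)}|A|.$$

For $w\in B$, the Gaussian $\gamma_w=\mathcal N(w/r,\Sigma/r^2)$ belongs to $\mathcal G$, by Lemma 1(5) and Step 1. Suppose $w=y+t\theta_j\in E_j$ with $y\in A_j$. Comparing first coordinates gives $t\le4rb$, so $t\zeta/\sigma\le\eta$. For every instance with label $j$, (5) and (D1) give
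$$\int o\,d\gamma_w\ \ge\ \mathcal N(w,\Sigma)(D)\ \ge\ \mathcal N(y+t\theta,\Sigma)(D)-\eta\ \ge\ \mathcal N(y,\Sigma)(D)-\eta.$$
Hence $O_j(\gamma_w)\ge h-2\eta\ge U(\gamma_w)+2\eta$. By (6), each $w\in B$ lies in $E_J$ with probability below $1/N$, so $\mathbb E|E_J|\le|B|/N$.

Lemma 1(1) gives $\mathbb E|A\setminus A_J|\le|A|/(30n)$. Applying Markov's inequality to both expectations, we find a label $j$ with
$$|A\setminus A_j|\le\frac{|A|}{10n},\qquad|E_j|\le\frac{3e^6r^{n(1+\alpha)}}N|A|. \tag{8}$$

**Step 3: The crossings have large volume.** Let $v=\theta_j/\|\Sigma^{-1/2}\theta_j\|$. For $y\in A_j$, Lemma 1(3)–(5) shows that $t\mapsto u_r(y+tv)$ is 1-Lipschitz, starts at $h$ or above, and eventually falls below $1/2$. Let $t(y)$ be the first $t\ge0$ at which it equals $h-5\eta$. It needs time at least $\eta$ to pass through the band, so
$$\big|\{t\in[0,t(y)]:y+tv\in E_j\}\big|\ge\eta. \tag{9}$$

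**Case I: $\alpha=1/n$.** Here $m<\infty$. Take $\Sigma'=\Sigma+vv^\top$ and $h'=h-\eta/(10n)$. Then $\det\Sigma'=2\det\Sigma$, and (7) gives
$$|A(\Sigma',h')|\le e^{\alpha(0.11-\frac12\log2)}|A|\le\Big(1-\frac1{5n}\Big)|A|.$$
By (8), the set $A'=A_j\setminus A(\Sigma',h')$ has volume at least $|A|/(10n)$. For $y\in A'$, Lemma 1(3) gives
$$u(y)-\mathbb E\,u(y+\xi v)\ge u(y)-U(y,\Sigma')\ge\frac\eta{10n}.$$
On the other hand, on any line parallel to $v$, Lemma 1(4) gives
$$\int_{\mathbb R}\mathbb E\big|u(y+tv)-u(y+(t+\xi)v)\big|\,dt\le2mk\,\mathbb E|\xi|\le2mk.$$
So each such line meets $A'$ in a set of $t$-measure at most $20mkn/\eta$. By (9), each line that meets $A'$ also meets $E_j$ in $t$-measure at least $\eta$. Fubini's theorem yields
$$|E_j|\ge\frac{\eta^2}{20mkn}|A'|\ge\frac{\eta^2}{200mkn^2}|A|.$$
With (8) and $k\le31n/\eta$, we get $N\le18600\,e^6\,mn^3\eta^{-3}r^{n+1}$. This contradicts the definition of $N$.

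**Case II: $\alpha=1$.** Put $S_0=2e^7r^{2n}$ and $S=2S_0/\sqrt\eta$. Call $y\in A_j$ *long* if $t(y)>S$, and *short* otherwise. Take $\Sigma'=(\Sigma+S_0^2vv^\top)/r^2$. Chebyshev's inequality gives $\mathbb P(|S_0\xi|>S/2)\le\eta$. For long $y$, Lemma 1(3) therefore gives
$$U\Big(\frac{y+Sv/2}r,\ \Sigma'\Big)\ge\mathbb E\,u_r\big(y+(S/2+S_0\xi)v\big)\ge h-6\eta.$$
Since $\det\Sigma'=r^{-2n}(1+S_0^2)\det\Sigma$, inequality (7) bounds the volume of the long points by
$$r^n|A(\Sigma',h-6\eta)|\le\frac{e^7r^{2n}}{S_0}|A|=\frac{|A|}2.$$
By (8), the short points have volume at least $0.4|A|$. Integrating (9) over them gives
$$0.4\,\eta|A|\le\int_0^S|E_j-tv|\,dt=S\,|E_j|.$$
With (8), we get $N\le30e^{13}\eta^{-3/2}r^{4n}$. This again contradicts the definition of $N$. ∎

Next we collect enough such queries to make progress in a single round. Let $\tau=\eta/(4k)$.

**Lemma 3.** *For every finitely supported prior, there is a set $Q\subset\mathcal G$ of at most $N$ queries such that*
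$$\mathbb E\max_{\gamma\in Q}|O_J(\gamma)-\bar O(\gamma)|+\max_{\gamma\in Q}\bar W(\gamma)\ge\tau. \tag{10}$$

*Proof.* We build $Q$ greedily and mark labels as we go. While the marked labels have probability below $\eta/2$, apply Lemma 2 to the prior conditioned on $J$ being unmarked. Use primes for this conditional prior. The functions $O_j,W_j$ of unmarked labels are unchanged. Also $|\bar O'-\bar O|\le\eta/2$, and $\mathbb E'\le2\mathbb E$ on nonnegative variables.

Suppose Lemma 2 returns $\gamma$ satisfying (a). Since $\mathbb E'|O_J-\bar O'|\le2\mathbb E'|O_J-\bar O|$, the set $\{\gamma\}$ satisfies (10), and we stop.

Otherwise (b) holds. Add $\gamma$ to $Q$, and mark all labels with $O_j(\gamma)\ge\bar O(\gamma)+\eta/2$. The marked probability grows by at least $1/(2N)$. After at most $N$ such steps it reaches $\eta/2$. At that point the first term of (10) is at least $\eta^2/4\ge\tau$. ∎

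*Proof of Proposition 3.* The family $\mathcal G$ is compact in total variation, so it has a finite $(\tau/6)$-net $\mathcal G_0$. Moving the queries of Lemma 3 to $\mathcal G_0$ preserves (10) with $\tau/2$ on the right.

Fix a finitely supported prior. In each round, submit the resulting queries for the current posterior, and stop after the first hit. One of the two terms in (10) is at least $\tau/4$. If it is the second, the round produces a hit with conditional probability at least $\tau/4$. If it is the first, then Pinsker's and Jensen's inequalities give, conditionally on the history,
$$I(J;\text{outcomes of the round})\ge2\,\mathbb E\max_{\gamma\in Q}|O_J(\gamma)-\bar O(\gamma)|^2\ge\tau^2/8.$$
In either case, the information gained plus the probability of a hit is at least $\tau^2/8$.

Over the whole game, the expected information is at most $\log\#\mathcal J$ by the chain rule, and at most one round contains a hit. So the expected number of rounds is at most $8(1+\log\#\mathcal J)/\tau^2$. With probability at least $1/2$, there is a hit within
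$$M=\big\lceil16(1+\log\#\mathcal J)/\tau^2\big\rceil\le Cn^9\Lambda^5$$
rounds.

There are finitely many deterministic strategies with $M$ rounds of at most $N$ queries from $\mathcal G_0$. By von Neumann's minimax theorem, for each finite set of instances, some mixture of these strategies succeeds on all of them with probability at least $1/2$. The simplex of mixtures is compact, so one mixture works for every instance. ∎

### 3.2 Analysis of the RS Algorithm

Call a stage of Test *accurate* if $|\hat f_i-f(x)|\le2^{-i}$. By the sub-Gaussian tail bound, each stage is inaccurate with conditional probability at most $2T^{-5}$.

**Lemma 4.** *Let $\epsilon\le1/2$ and $a\ge\epsilon$. Test$(x,c,a)$ has at most $\log_2(4/(\omega\epsilon))$ stages. If all of them are accurate, then:*

1. *"yes" implies $f(x)\le c+a$, and "no" implies $f(x)>c+(1-\omega)a$;*
2. *if $c\le f^*+2\epsilon$, the test incurs regret at most $C_1\omega^{-2}\epsilon^{-1}\log T$.*

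*Proof.* Item 1 follows from the stopping rules. Stage $i+1$ is run only if
$$c+a-2^{-i}<\hat f_i\le c+(1-\omega)a+2^{-i}.$$
This forces $2^i<2/(\omega a)$, which bounds the number of stages. Under the assumptions of item 2, it also forces $\Delta(x)\le3a+2^{1-i}$. So stage $i+1$ costs at most $C4^i(a+2^{-i})\log T$. Summing over $2^i<2/(\omega a)$ gives at most $C\omega^{-2}a^{-1}\log T$. The first stage costs at most $C\log T$. ∎

**Lemma 5.** *Consider a copy whose guess satisfies $f^*-\omega\epsilon\le c\le f^*$. It can be coupled with a play of the search game, on a valid instance, with the following property. If the game has a hit and all stages of the copy are accurate, then the copy succeeds.*

*Proof.* Take $(\theta,D)$ from (4). Define the *ideal answer* at $w$ to be "no" if $w\notin D$, "yes" if $rw\in D$, and the answer of RS otherwise. Its acceptance probability $o(w)$ satisfies (5), so the ideal answers form a valid instance. Run the game and the copy with the same randomness until their answers differ.

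Consider an accurate test at $w=(s,sx)$, with $a=\max\{s^{-q},\epsilon\}$. If $rw\in D$, then
$$\Delta(x)\le\kappa(rs)^{-q}=(1-2\omega)s^{-q}.$$
Hence $f(x)\le c+(1-\omega)a$, and the test says "yes". So a "no" from RS always agrees with the ideal answer.

If the test says "yes" and $s<b$, then $\phi(x)^q\le\Delta(x)\le a=s^{-q}$. Hence $w\in D$, and the answers agree again. A "yes" with $s\ge b$ is a success. The two runs therefore coincide until the copy succeeds, and a hit implies success. ∎

*Proof of Theorem 1.* If $T<\max\{d,\rho\}$, then $H\ge T$, a single batch is used, and the trivial bound $R^{RS}(T)\le T$ suffices. Otherwise $\Lambda\le C_q\log T$ for $b\le T^{1/q}$. Since $\omega^{-1}\le C_qn$, we have
$$H\le C_q\,d^{18}\min\{m\rho^{d+2},\rho^{4d+4}\}\log^{10}T.$$
It is enough to show $R^{RS}(T)\le5\sqrt{HT}$. This is trivial for $H\ge T$, so assume $H<T$.

For the analysis, let all epochs finish even if they pass time $T$. Every epoch has $\epsilon>\frac12\sqrt{H/T}\ge1/T$, so $b\le T^{1/q}$. There are at most $\log_2T$ epochs, $K\le T$ tests per epoch, and $2+2\log_2T$ stages per test. Thus there are at most $T^3$ stages, and all are accurate except with probability $2T^{-2}$.

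We claim that every epoch starts with $f^*\le F\le f^*+2\epsilon$. This holds for the first epoch. If it holds for some epoch, then one of its guesses lies in $[f^*-\omega\epsilon,f^*]$. By Proposition 3, at least one of the independent games coupled to that guess has a hit, except with probability $T^{-3}$. By Lemma 5, the corresponding copy succeeds. By Lemma 4(1), the epoch then ends with
$$f^*\le f(\hat x)\le F\le f^*+\epsilon,$$
which proves the claim for the next epoch. The total failure probability is at most $3T^{-2}\le1/T$.

All guesses satisfy $c\le F\le f^*+2\epsilon$. By Lemma 4(2), an epoch costs at most $H/\epsilon$, so the epochs together cost at most $4\sqrt{HT}$. The cleanup costs at most $T\sqrt{H/T}=\sqrt{HT}$.

Finally, the tests of one round run in parallel across all copies, with one batch per stage. The number of batches is at most
$$1+\bar M(2+2\log_2T)\log_2T\le C_qd^9\log^7T.\qquad∎$$

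## 4 Lower Bound Analysis

By affine invariance we take $\mathcal X=\mathbb B(0,1/2)$. We construct instances that agree with one reference function, except on a region containing any given arm with probability $O(\rho^{1-d})$.

### 4.1 The instances

Fix $0<a\le1/(2\sqrt d)$. For $x\in\mathcal X$, write $\tilde x=(a,x)\in\mathbb R^{d+1}$ and $g(x)=\|\tilde x\|$, so that $a\le g\le1$. For a unit vector $v\in\mathbb R^d$, define
$$x_v^*=a\sqrt{d-1}\,v,\qquad\phi_v(x)=\operatorname{dist}\big(\tilde x,\,[0,\tilde x_v^*]\big),\qquad f_v=\min\{g,\rho\phi_v\}^q,$$
where $[0,\tilde x_v^*]$ is a line segment of length $a\sqrt d$. The reference function is $f_0=g^q$. Let $Z_v=\{x:\rho\phi_v(x)<g(x)\}$.

**Proposition 4.** *The instances have the following properties.*

1. *$f_v\in\mathcal F_1(\kappa,q)$ and $f_v(x_v^*)=0$.*
2. *Outside $Z_v$ we have $f_v=f_0\ge a^q$. On $Z_v$ we have $0\le f_0-f_v\le G$, where $G=\big(\frac{\rho}{\rho-1}a\sqrt d\big)^q$.*
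3. *For fixed $x$ and uniformly random $v$, $\ \mathbb P(x\in Z_v)\le\delta$, where $\delta=2\rho^{1-d}$.*

*Proof.* The function $\phi_v$ is convex and vanishes at $x_v^*\in\mathcal X$. The segment contains the origin, so $\phi_v\le g$. Hence $\phi_v^q\le f_v\le\kappa\phi_v^q$, which proves item 1.

The triangle inequality gives $\phi_v\ge g-a\sqrt d$. Thus $g<\frac\rho{\rho-1}a\sqrt d$ on $Z_v$, which proves item 2.

For item 3, write $x=\|x\|e$ with $\|e\|=1$, and let $\psi$ be the angle between $\tilde x$ and $\tilde x_v^*$. By Cauchy–Schwarz,
$$\cos^2\psi=\frac{\big(a/\sqrt d+\|x\|\langle e,v\rangle\sqrt{1-1/d}\big)^2}{a^2+\|x\|^2}\le\frac1d+\Big(1-\frac1d\Big)\langle e,v\rangle^2.$$
Since $\phi_v\ge g\sin\psi$, the event $x\in Z_v$ implies
$$1-\langle e,v\rangle^2<z,\qquad z=\frac d{(d-1)\rho^2}.$$
The variable $1-\langle e,v\rangle^2$ has the $\mathrm{Beta}(p,\frac12)$ law with $p=(d-1)/2$. For $z\le1$, its distribution function at $z$ is
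$$\frac{z^p}{\mathrm B(p,1/2)}\int_0^1y^{p-1}(1-zy)^{-1/2}\,dy\le z^p.$$
The bound $z^p$ is trivial for $z>1$. Finally, $z^p=(1+\frac1{d-1})^{(d-1)/2}\rho^{1-d}\le\delta$. ∎

### 4.2 The information-theoretic argument

*Proof of Theorem 2.* Choose $a$ so that $G=\sqrt{\rho^{d-1}/(8T)}$. The assumption on $T$ gives $G\le2^{-q}$, so $a\le1/(2\sqrt d)$ as required. The assumption $\rho^{d-1}\ge4$ gives $\delta\le1/2$. It also gives $1-1/\rho\ge1/d$, because $(1-1/d)^{d-1}>1/4$. Hence $a^q\ge d^{-3q/2}G$.

Let $\mathbb P_0$ and $\mathbb P_v$ be the laws of the history under $f_0$ and $f_v$. Let $\mathbb E_v$ denote the average over a uniform unit vector $v$. By the chain rule and Proposition 4,
$$\mathbb E_v\,D_{kl}(\mathbb P_0\|\mathbb P_v)\le\frac{G^2}2\sum_{t=1}^T\mathbb E_v\,\mathbb P_0(x_t\in Z_v)\le\frac{G^2T\delta}2=\frac18.$$
Pinsker's and Jensen's inequalities give $\mathbb E_v\,D_{TV}(\mathbb P_0,\mathbb P_v)\le1/4$. Therefore, for every $t$,
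$$\mathbb E_v\,\mathbb P_v(x_t\notin Z_v)\ge1-\delta-\tfrac14\ge\tfrac14.$$
Each play outside $Z_v$ costs at least $a^q$. So for some $v$, the expected regret is at least
$$\frac{Ta^q}4\ge\frac{d^{-3q/2}}{4\sqrt8}\,\rho^{(d-1)/2}\sqrt T\ge\frac{d^{-3q/2}}{12}\,\rho^{(d-1)/2}\sqrt T.\qquad∎$$

*Proof of Corollary 1.* The failure event in Theorem 1 adds at most $1$ to the expected regret, and $\mathcal F_1\subseteq\mathcal F_m$. Item 1 follows by taking logarithms in Theorems 1 and 2.

For item 2, if $\log\kappa_d=O(\log d/d)$, then $\rho^{2d+2}$ is polynomial in $d$, and Theorem 1 applies. Otherwise $Y=\rho^{d-1}$ is superpolynomial along a subsequence. At $T=\lceil4^qY\rceil$, Theorem 2 gives $\mathfrak R/\sqrt T\ge d^{-3q/2}\sqrt Y/12$. No polynomial in $d$ and $\log T$ bounds this quantity. ∎

*Proof of Corollary 2.* For the upper bound, replace Test$(x,c,a)$ by one evaluation, answering "yes" exactly when $f(x)\le c+a$. Run $\ell=\lceil\log_2(1/\epsilon)\rceil$ epochs with $\lceil\log_2(3\ell)\rceil$ copies per guess. The induction in the proof of Theorem 1 gives $\Delta(\hat x)\le\epsilon$ with probability at least $2/3$. Proposition 3 bounds the number of evaluations.

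For the lower bound, take $a=1/(2\sqrt d)$. Every $\epsilon$-optimal point of $f_v$ lies in $Z_v$, and the runs on $f_v$ and $f_0$ agree until they enter $Z_v$. A method with $n_0$ evaluations and one output therefore succeeds, for random $v$, with probability at most $(n_0+1)\delta$. Success probability $2/3$ requires $n_0+1\ge\rho^{d-1}/3$. ∎

## 5 Conclusion

On a convex body, the one-sided contraction property (2) is enough for $\widetilde O(\sqrt T)$ regret with polylogarithmically many batches. When the $q$-th root of the gap is comparable to a convex function, distortion $\kappa$ costs $\kappa^{d/(2q)}$, up to polynomial factors. Two questions remain: whether this exponent also holds for all measurable profiles, and whether it can be attained with comparable running time.
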